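# Deleting Inactive Cuts Can Make Regularized Nested Decomposition Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruszczyński's parallel decomposition method keeps its subproblems small by deleting all cuts outside a linearly independent active set. We determine what this can cost in exact arithmetic. We construct deterministic $T$-stage problems, with at most 80 variables per stage and bounded integer data, on which the method, started from zero, generates $2^{2^{\Omega(T)}}$ feasibility cuts before it finds a feasible policy. This holds for every timing of the tasks that delivers cuts in order, and for every active set solver that keeps the equations active. Without deletion, fewer than $4T$ such cuts suffice on these problems. Deciding whether a given trial point appears before feasibility is reached is EXPSPACE-complete, even in fixed dimension. For deterministic problems with first-stage costs only, retaining all binding feasibility cuts lowers the number needed to reach feasibility to $2^{O(T)}$ in fixed dimension, with the same bound on the number stored.

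## 1 Introduction

This paper asks how long the decomposition method of Ruszczyński [14] can run, and what it can compute on the way. It will be enough to consider problems with one scenario and with costs in the first stage only:

$$\textit{minimize}\quad c^*x_1 \tag{1.1}$$

$$D_tx_{t-1}+H_tx_t=b_t,\quad x_t\ge 0,\quad t=1,\dots,T. \tag{1.2}$$

Here $x_0=0$, each $x_t$ has at most $m$ components, and each $H_t$ has full row rank. We call (1.1)-(1.2) a *chain problem*.

Following the two-stage method of [13], the method of [14] adds a quadratic term to its subproblems. This allows every stage to delete inactive cuts and to store only a small *committee*. Termination is proved by counting committees [14, Lemma 8]. The cuts of one stage are formed from the committees of the next, so the count is doubly exponential in $T$. Since (1.2) has at most $2^{mT}$ bases, one might expect the count to be a weakness of the proof.

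Earlier work related to this question falls into three groups.

The first consists of convergence proofs for nested decomposition [2,6,12,14], including variants with cut selection [5]. They give no lower bounds.

The second estimates the number of passes needed for a given accuracy. For dual dynamic programming in fixed dimension, bounds polynomial in $T$ are due to Lan [9] and to Zhang and Sun [17], who also give lower bounds in terms of the accuracy. Leclère [10] obtains such upper bounds for random sampling. These results concern methods that accumulate Lipschitz objective cuts and need no feasibility cuts.

The third studies the path of the simplex method. It can be exponentially long [7] and can encode NP-hard problems [3]. Predicting it is PSPACE-complete for some pivoting rules [1], including Dantzig's [4]. Nothing harder is possible there, because a basis fits in polynomial space.

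We prove three results, under the conventions (A1)-(A4) of section 2.

- The doubly exponential count is attained in fixed dimension, with bounded data, in every run of the method (Theorem 1).
- Predicting the trial points that precede feasibility is EXPSPACE-complete (Theorem 2). It is therefore strictly harder than predicting the simplex method, with no unproved assumption.
- On chain problems, feasibility is settled after singly exponentially many cuts if binding cuts are kept even when their multipliers vanish (Theorem 3).

Our construction borrows several ideas. On our problems the method performs Fourier-Motzkin elimination on demand, as the conflict resolution algorithm [8] does, except that it forgets what it has derived. Calling one subsystem twice at each level of a recursion is familiar from Savitch [15] and Lipton [11]. The coding of stacks comes from [16], and a counter is placed in front of a machine configuration as in [1].

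Section 2 recalls the method. Section 3 shows that it can execute a simple kind of program, and section 4 constructs the programs we need. The lower bounds are proved in section 5, and binding cuts are treated in section 6.

## 2 Outline of the method

Stage $t<T$ holds a regularizing point $\xi_t$, a committee $K_t$ of feasibility cuts and a lower model $\bar f_{t+1}$ of the future cost. Given $x_{t-1}$, it minimizes

$$\eta_t(x_t)=\tfrac12\|x_t-\xi_t\|^2+c_t^*x_t+\bar f_{t+1}(x_t) \tag{2.1}$$

subject to its constraints in (1.2) and the cuts in $K_t$. In our case $c_1=c$ and $c_t=0$ for $t>1$. Stage $T$ solves a linear problem without cuts. Decisions are passed forward and cuts backward through buffers, and a stage solves its subproblem again whenever something new arrives.

Some details are left open in [14]. We fix them as follows.

**(A1)** Arithmetic is exact, and cuts are read in the order in which they were sent. Initially $\xi_t=0$, $K_t=\emptyset$ and $\bar f_{t+1}=0$.

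**(A2)** Active sets are linearly independent, as in [14, section 3], and contain all the equations. A solvable subproblem ends with an active set of binding constraints whose multipliers prove optimality. An inconsistent one yields a cut from an active set and one violated inequality, as in [14, Lemmas 4 and 5]. The solver is otherwise arbitrary.

**(A3)** After a solvable subproblem, the cuts outside the final active set are deleted. Nothing is deleted after an inconsistent one. Sign constraints are never deleted.

**(A4)** A regularizing point is moved only after all later stages have found feasible continuations of the current decision, as the exact serious steps of [14, Lemma 9] require.

The *first phase* of a run lasts until stage $T$ is solvable or stage 1 is inconsistent.

**Lemma 1** *For every timing of the tasks, the first phase is equivalent to the following sequence of* visits, *starting at stage 1. If the subproblem of the visited stage $t$ is solvable, cuts are deleted by (A3) and stage $t+1$ is visited with the new $x_t$. Otherwise a cut is added to $K_{t-1}$ and stage $t-1$ is visited.*

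*Proof.* By (A4) all $\xi_t$ remain zero. Since $c_t=0$ for $t>1$, every objective cut generated is zero. Reading such a cut only makes a stage recompute its present decision, to which its successor does not react. By (A1) these cuts are read before the feasibility cut that follows them. Hence a stage that has sent a feasibility cut has an empty buffer and stays silent until its input changes.

A stage that has received a cut retains it until its next solvable visit. Its next decision thus differs from the previous one and does wake its successor. Consequently exactly one stage at a time holds new information. The proof is complete.

From now on "cut" means feasibility cut. The next lemma makes the count of [14] explicit.

**Lemma 2** *In the first phase $|K_t|\le m+1$, and there are at most $2^{2^{O(T\log(m+1))}}$ visits.*

*Proof.* At most $m$ cuts survive a solvable visit, and one arrives before the next solvable visit. Up to a positive factor, a cut is determined by at most $m+1$ inequalities of the stage that sends it. The numbers $N_t$ of different cuts that stage $t$ can receive therefore satisfy $N_T=0$ and $N_{t-1}\le (N_t+m+1)^{m+1}$.

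Deletion does not change the unique solution of a subproblem. So, while $x_{t-1}$ is fixed, each new cut strictly increases the optimal value at stage $t$. This allows at most $(N_t+1)^m$ solvable visits for each decision of stage $t-1$. Multiplying these numbers we obtain the bound.

## 3 Cuts as substitutions

A *system* consists of an ordered list of scalar variables, their *floors*, and *tests*. A floor is a lower limit for a variable, given by an affine function of earlier variables. Zero is always a floor. A test is an affine inequality $g(y)\le0$. The tests are divided into *classes*, which are ordered.

During a computation each variable may also carry one *bound*, again a lower limit affine in the earlier variables. Initially there are none. To *evaluate* the system, go through the variables in order, give each the largest value among its floors and its bound, and erase the bound if it is below a floor. After an initial evaluation the system makes *moves* of the following form.

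*Step 1.* Take a violated test $g\le 0$ from the first class that has one. We say that this class *fires*. Let $\delta>0$ be the value of $g$.

*Step 2.* While the last variable occurring in $g$ has a positive coefficient, replace it by the bound or floor that gives its value.

*Step 3.* Solve $g\le0$ for its last variable. Make the result the bound of that variable, in place of any old bound, and evaluate.

A class is *recent* from the time it fires until a later class fires.

**Definition 1** *A move is* regular *if Step 2 ends at a variable with a negative coefficient and the following conditions hold.*

**(R1)** *The firing class has exactly one violated test before the move and none after it.*

**(R2)** *If a variable with coefficient $\gamma$ is replaced, the replacing function exceeds all other floors of that variable by a margin of at least $\delta/\gamma$. It still gives the value of the variable after the move.*

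**(R3)** *In the evaluation no bound equals the largest floor of its variable.*

**(R4)** *Unless the first class fires, no other class that is violated before the move is recent.*

We turn a system into a chain problem as follows. For each test $g\le0$ we insert, somewhere after its variables, an *accumulator*. Its floors are $0$, $g$ and the preceding accumulator of the same class, if there is one. Let $\mu_r$ be the last accumulator of class $r$.

Every variable $y$, accumulators included, gets a *variable stage*. Its components are $y$, copies of the earlier variables that are still needed, a slack $y-\ell$ for each nonzero floor $\ell$, and a slack $y+1$. Then comes one *checking stage* for each class $r$, in order. It holds copies of all last accumulators and the slack $-\mu_r$. The cost is the first variable.

Each copy and each slack has its own equation, so $H_t$ has full row rank. Feasible policies correspond to the vectors that respect all floors and tests.

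**Lemma 3** *As long as the moves are regular, every run of the method reproduces them. Initially and after each move it passes through the last variable stage, the decisions are the evaluated values, and the committees of the variable stages consist exactly of the bounds. Each move requires at least one cut.*

*Proof.* At a variable stage the equations leave only $y$ free, and the derivative of (2.1) with respect to $y$ is at least 1 on the feasible set. So the solution is the least feasible $y$, and the final active set consists of the equations and one binding lower limit on $y$. A cut sent by such a stage comes either from a violated inequality not involving $y$, or from an upper and a lower limit that cross.

At a checking stage nothing is free. A solvable visit empties its committee, so it never holds more than one cut, which has the form $\mu_r\le0$.

The assertion holds initially. We proceed by induction, following the visits in three parts.

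*The checking stages.* We claim that they hold cuts of recent classes only. When $\mu_r\le0$ is stored at the $p$-th checking stage, we have $p<r$, and the cut is stored at all earlier checking stages too. Until a class later than $r$ fires, the first $p$ checking stages hold only cuts of classes at most $r$. When a later class is about to fire, all these classes are satisfied. The $p$ stages are then solvable and the cut is deleted, which proves the claim.

Now let $r$ be the first violated class. If $r>1$, the claim and (R4) show that the only violated inequality at the first inconsistent checking stage is $\mu_r\le0$. If $r=1$, the first checking stage holds at most the cut of the previous move, which is satisfied by (R1). In both cases the cut sent back is $\mu_r\le0$.

*The backward visits.* A stage whose variable does not occur in the cut passes it on. By (R1), each accumulator met in the cut has exactly one positive floor, so the cut turns into $g\le0$.

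If the variable of a stage has coefficient $\gamma>0$, the cut is an upper limit lying $\delta/\gamma$ below its value. By (R2) it crosses just one lower limit, and combining the two is the replacement of Step 2. The first stage with a negative coefficient is solvable. It keeps the cut and deletes its old bound, as in Step 3.

*The forward visits.* Each later variable stage holds its old bound, if any, and the cut it has just received. The latter is not a lower limit on its variable. At the newly evaluated values the last form of $g$ vanishes, so by (R2) all its intermediate forms vanish. The accumulators of class $r$ vanish by (R1). Thus the received cuts are satisfied, and the stages choose the evaluated values.

The received cuts are outside the final active sets and are deleted. By (R3) an old bound is kept exactly when the evaluation keeps it. The proof is complete.

## 4 The construction

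### Newton steps

Let $L_-,L_+$ be rational $h\times h$ matrices, let $\lambda,\psi$ be rational linear forms, and let $p_0,p_1$ be rational vectors. Define $F(p)=L_{\operatorname{sign}\lambda(p)}\,p$ whenever $\lambda(p)\ne0$. Fix $k\ge1$ and put $n=2^k$.

Suppose that $F$ can be applied $n$ times to $p_0+\bar\theta p_1$. Let $L$ be the product of the matrices used, and put

$$\varphi(\theta)=\psi\big(L(p_0+\theta p_1)\big). \tag{4.1}$$

We call $\bar\theta\ge0$ *admissible* if $1\le\varphi(\bar\theta)\le2$ and $\varphi$ has a zero $\bar\theta^+\in(\bar\theta,1]$. The passage from $\bar\theta$ to $\bar\theta^+$ is a step of Newton's method. Our aim is a system with $O(k)$ variables that performs such steps one after another.

**Example 1.** Let $h=2$, $p_0=(2/3,1)$, $p_1=(-1,0)$, and

$$L_-(\rho,1)=(2\rho,1),\quad L_+(\rho,1)=(2\rho-1,1),\quad \lambda(\rho,1)=\rho-\tfrac12,\quad \psi(\rho,1)=\rho+\tfrac13 .$$

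For $\theta_j=j2^{-n}\le1/2$ the iterates of $\rho$ are the fractional parts of $2^i(2/3-\theta_j)$. None equals $1/2$, and the $n$-th equals $2/3$ because $n$ is even. Hence $\varphi(\theta)=1-2^n(\theta-\theta_j)$. So $\theta_j$ is admissible and $\theta_j^+=\theta_{j+1}$.

### Averaging matrices

Substitutions need positive coefficients, so we change coordinates. Put $d=h+2$ and $R=12d$, and let $\mathbf 1\in\mathbb R^d$ be the vector of ones. For $p\in\mathbb R^h$ and $\omega\in\mathbb R$, let $\iota(p,\omega)\in\mathbb R^d$ have first coordinate $\psi(p)+\omega$, next $h$ coordinates $p$, and coordinate sum zero. Each $q\in\mathbb R^d$ is uniquely of the form $\kappa\mathbf 1+\iota(p,\omega)$. Define

$$P_\pm q=\kappa\mathbf 1+\epsilon\,\iota(L_\pm p,\omega),\qquad \Lambda(q)=\epsilon\lambda(p), \tag{4.2}$$

$$Q(\theta,w)=2\cdot\mathbf 1+\epsilon\,\iota(p_0+\theta p_1,\,1-w). \tag{4.3}$$

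Call a matrix *averaging* if its rows sum to 1 and its entries are at least $1/(2d)$. Products of averaging matrices are averaging. As $\epsilon\to0$ the entries of $P_\pm$ tend to $1/d$. We can thus fix a rational $\epsilon>0$ such that:

- $P_-$ and $P_+$ are averaging;
- $|\Lambda|<1$ on $[1,3]^d$;
- all coordinates of $Q$ are within $1/(2d)$ of 2 for $0\le\theta\le1$ and $0\le w\le3$.

Put $G(q)=P_{\operatorname{sign}\Lambda(q)}\,q$. The signs along an orbit of $G$ do not change when $q$ is replaced by $\kappa\mathbf 1+q/R$. For $q=Q(\theta,w)$ they are the signs along the orbit of $p_0+\theta p_1$ under $F$.

### The system

The variables form a *head* followed by *levels* $k,\dots,0$, in this order:

| block | variables |
|---|---|
| head | $z,\ \alpha,\ \beta,\ \sigma,\ \theta,\ w,\ v,\ u$ |
| level $j\ge1$ | $q,\ a,\ b,\ v_2,\ u_2,\ e_2,\ v_1,\ u_1,\ e_1$ |
| level $0$ | $q,\ b,\ f,\ v,\ u,\ e,\ s$ |

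Each block has its own variables. The vectors $q,a,b$ lie in $\mathbb R^d$, with coordinates $q^i,a^i,b^i$. At levels $j\ge1$ we also write $f$ for $v_2$. A prime refers to the next block, which we call the block *below*.

Level $j$ will compute $b=G^{2^j}(q)$ by calling level $j-1$ twice. It stores the intermediate result in $a$ and signals completion by $f=1$.

The floors that pass data and select branches are

$$\text{head:}\quad \sigma\ge2(\alpha-\beta),\qquad q'\ge Q(\theta,w); \tag{4.4}$$

$$\text{level } j\ge1:\quad q'\ge\mathbf 1+q/R,\qquad q'\ge2v_1\mathbf 1+a/R; \tag{4.5}$$

$$\text{level } 0:\quad s\ge2(u-v)-1+\Lambda(q). \tag{4.6}$$

There are also *erasing floors*. Put $\pi=u-v$ in the head and $\pi=u_1-v_1+u_2-v_2$ at levels $j\ge1$. In the block below, the coordinates of $b'$ have the floor $5\pi$, and all other variables except $q'$ have the floor $4\pi$.

The classes, in order, are as follows. A row with index $i$ stands for $d$ consecutive classes, $i=1,\dots,d$.

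| class | where | test |
|---|---|---|
| $\mathsf V$ | all blocks | $\beta\ge\alpha$, $\ v\ge u$, $\ v_1\ge u_1$, $\ v_2\ge u_2$ |
| $\mathsf H_1$ | head | $\sigma+\beta\le1$ |
| $\mathsf H_2$ | head | $u\ge2w-3$ |
| $\mathsf H_3$ | head | $w\le1$ |
| $\mathsf H_4$ | head | $b'^1+f'\le3$ |
| $\mathsf B_i$ | each level $j\ge1$ | $b^i\ge R(b'^i+f'-3)$ |
| $\mathsf E_2$ | each level $j\ge1$ | $e_2\ge f'+v_1-1$ |
| $\mathsf U_2$ | each level $j\ge1$ | $u_2\ge e_2$ |
| $\mathsf A_i$ | each level $j\ge1$ | $a^i\ge R(b'^i+2f'-3)$ |
| $\mathsf E_1$ | each level $j\ge1$ | $e_1\ge f'$ |
| $\mathsf U_1$ | each level $j\ge1$ | $u_1\ge e_1$ |
| $\mathsf C^-_i$ | level 0 | $b^i\ge(P_-q)^i+3(v+s-2)$ |
| $\mathsf C^-_{d+1}$ | level 0 | $f\ge v+s-1$ |
| $\mathsf C^+_i$ | level 0 | $b^i\ge(P_+q)^i+3(v-1)$ |
| $\mathsf C^+_{d+1}$ | level 0 | $f\ge v$ |
| $\mathsf S$ | level 0 | $s\ge\beta$ |
| $\mathsf E_0$ | level 0 | $e\ge s$ |
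| $\mathsf U_0$ | level 0 | $u\ge e$ |
| $\mathsf Z_1$ | head | $\sigma\ge1$ |
| $\mathsf Z_2$ | head | $\alpha\ge1-z$ |

The accumulators for the tests of a block are placed directly after the block below it, and those of level 0 at the end. A stage then carries at most the head, two levels, one accumulator per class and one more, and three slacks. So $m$ depends only on $d$.

### The moves

Initially all variables other than the vectors $q$ vanish, and only $\mathsf Z_1$ and $\mathsf Z_2$ are violated. The first three moves are regular. Class $\mathsf Z_1$ gives $\sigma=1$. Class $\mathsf Z_2$ gives $\alpha=1$, which lifts $\sigma$ to 2 and erases its bound. Class $\mathsf V$ gives $\beta=1$, and $\sigma$ drops to zero.

None of the moves considered below reaches $z,\alpha,\beta$ or $\sigma$, so we shall write 1 for $\beta$ in all bounds. Class $\mathsf Z_1$ stays violated but is not recent. An earlier class will always fire, so we need not mention it again.

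**Definition 2** *A level is* blank *if it has no bounds. A level $j\ge1$ is* half-done *if its bounds are $a\ge P'q$ and $v_1,u_1,e_1\ge1$. It is* done with matrix $P=P''P'$ *if it has in addition the bounds $b\ge P''a$ and $v_2,u_2,e_2\ge1$. Level 0 is* done with matrix $P$ *if its bounds are $b\ge Pq$, $f,v,u,e\ge1$ and possibly $s\ge1$. In all cases the matrices are averaging, variables with bounds are equal to them, and the other variables except $q$ vanish.*

Suppose that all levels are in such states, with $0\le\theta\le1$ and $w\le3$. Then every $q$ lies in $[1,3]^d$. In (4.5) the first floor gives $q'$ if $v_1=0$ and the second if $v_1=1$, with a margin of at least $1/2$. The table also gives two facts that we use repeatedly:

- a level $j\ge1$ in one of these states violates no test when $f'=0$ and $b'\le3\cdot\mathbf 1$;
- a blank level 0 violates only $\mathsf S$.

**Lemma 4** *Let a level be done and the levels below it blank. Suppose that a move gives a variable $u$, $u_1$ or $u_2$ of the block directly above it a value of at least 1. Suppose also that the matching $v$-variable is zero and all other tests of $\mathsf V$ held with equality before the move. Then the evaluation satisfies (R3) and violates no test of $\mathsf U_1$ or $\mathsf U_2$ in these levels. The next move is regular, copies the bound of the $u$-variable to the $v$-variable, and makes the level blank.*

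*Proof.* We have $\pi\ge1$. The bounds of the done level are at most $3<4\pi$, except that $P''a$ becomes $4\pi\mathbf 1<5\pi\mathbf 1$. So all of them are erased, and all scalar variables of the level take the value $4\pi$. Its tests in $\mathsf V,\mathsf U_1,\mathsf U_2$ hold, and its own $\pi$ is zero, so these tests also hold further down.

Thus $\mathsf V$ has exactly one violated test. Step 2 replaces the $u$-variable, with $\gamma=1$ and margin $\delta$. Afterwards $\pi=0$ and the level is blank.

We say that level $j$ is *ready* if levels $j,\dots,0$ are blank, all higher levels are blank or half-done, and the head has $0\le\theta\le1$, $w\le1$ and $u=v=0$.

**Lemma 5** *Let level $j$ be ready. Suppose that $G$ can be applied $2^j$ times to its vector $q$, and let $P$ be the product of the matrices used. Then finitely many regular moves make level $j$ done with matrix $P$ and leave the lower levels blank. These moves change neither $q$ nor any earlier block. Until the last of them, $f=0$ and $b\le3\cdot\mathbf 1$ at level $j$.*

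*Proof.* While $f=0$ and $b\le3\cdot\mathbf 1$, the tests of the earlier blocks hold. We describe the moves by induction on $j$ and verify (R4) at the end.

Let $j=0$. Classes $\mathsf S,\mathsf E_0,\mathsf U_0$ fire and give $s,e,u$ the bound 1. The floor (4.6) is now $1+\Lambda(q)\neq1$, so the bound of $s$ is erased exactly when $\Lambda(q)>0$. Next $\mathsf V$ gives $v=1$, and (4.6) becomes negative again.

If $\Lambda(q)<0$, then $s=1$ and $\mathsf C^-_1,\dots,\mathsf C^-_{d+1}$ fire. If $\Lambda(q)>0$, then $s=0$, these classes are satisfied, and $\mathsf C^+_1,\dots,\mathsf C^+_{d+1}$ fire. Every replaced variable has margin 1 and coefficient at least $\delta$. The level is then done with the right matrix.

Let $j\ge1$. Write $P=P''P'$, where $P'$ belongs to the first half of the orbit. Level $j-1$ is ready with $q'=\mathbf 1+q/R$. By induction it becomes done, with

$$b'=\mathbf 1+P'q/R,\qquad f'=1 .$$

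Classes $\mathsf B_i$ hold because $b'^i<2$, and $\mathsf E_2$ holds because $v_1=0$. So $\mathsf A_1,\dots,\mathsf A_d$ fire, with $\delta=(P'q)^i\le3$.

Step 2 replaces $f'$ and $b'^i$, then $a'$ if $j>1$, and then $q'$. Each coefficient is at least $R/(2d)=6$ and each margin at least $1/2$. The new bounds are $a\ge P'q$. They change no other value, so (R1)-(R3) hold.

Then $\mathsf E_1$ and $\mathsf U_1$ give $e_1$ and $u_1$ the bound 1. In these moves $\delta$, the coefficients and the margins all equal 1. By Lemma 4, level $j$ becomes half-done and level $j-1$ blank.

Level $j-1$ is now ready with $q'=2\cdot\mathbf 1+a/R$. By induction it becomes done, with

$$b'=2\cdot\mathbf 1+P''a/R,\qquad f'=1 .$$

The classes $\mathsf A_i$ are violated, but $\mathsf B_1,\dots,\mathsf B_d$ precede them and fire. The replacements are as before, followed by that of $v_1$, which has coefficient $2R$ and margin 1. The new bounds are $b\ge P''a$. Then $\mathsf E_2$ and $\mathsf U_2$ give $e_2$ and $u_2$ the bound 1. By Lemma 4, $f=v_2$ gets the bound 1 and level $j-1$ becomes blank. Level $j$ is done with matrix $P$.

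It remains to verify (R4). Apart from moves of $\mathsf V$, the classes that are violated while another one fires are among $\mathsf A_i,\mathsf B_i,\mathsf E_1,\mathsf E_2,\mathsf S$ and the classes $\mathsf C$. Each firing of $\mathsf A_i,\mathsf B_i,\mathsf E_1,\mathsf E_2$ or $\mathsf S$ is followed at once by a firing of the next class. Such a class is therefore recent only while it is satisfied. No class $\mathsf C$ is recent after $\mathsf S$ has started a call of level 0. Those that fire during the call stay satisfied until the level is erased, and they hold when it is blank. The proof is complete.

**Lemma 6** *Let level $k$ be ready and let $\theta$ have an admissible value $\bar\theta$. Then finitely many regular moves make level $k$ ready with $\theta=\bar\theta^+$. Only the last of them changes $\theta$.*

*Proof.* By Lemma 5 level $k$ becomes done. By (4.1)-(4.3), $\mathsf H_4$ is then violated by

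$$\delta=\epsilon^{n+1}\big(\varphi(\bar\theta)+1-w\big)>0 .$$

Since $b'$ is obtained from $Q$ by averaging, $\delta\le1/(2d)$. Step 2 replaces $f',b'^1,a',q'$, with coefficients at least $1/(2d)$ and margins at least 1. The result is the bound $w\ge1+\varphi(\theta)$. Now $2\le w\le3$. The new $q'$ is still $Q(\theta,w)$, and the level remains done.

Next $\mathsf H_2$ gives $u=2w-3\ge1$. Class $\mathsf H_3$ is violated too, but it is not recent because $\mathsf H_4$ has just fired. By Lemma 4, $v$ gets the bound $2w-3$ and level $k$ becomes blank.

Finally $\mathsf H_3$ fires, with $\delta=w-1$. Replacing $w$, which has margin $w$, we obtain $\varphi(\theta)\le0$, that is, the bound $\theta\ge\bar\theta^+$. The evaluation gives $w=1$ by its bound. It erases the bounds of $v$ and $u$, whose value is now $-1$.

In the three moves of the classes $\mathsf H$, the only further violated class is $\mathsf S$, which is not recent. The proof is complete.

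## 5 Complexity

We can now prove our main results.

**Theorem 1** *Assume (A1)-(A4). For every $k\ge1$ there is a chain problem with $T=32k+75$ stages, $m\le80$, integer data bounded by an absolute constant, and optimal value 1, with the following properties.*

(i) *Every run generates more than $2^{2^k-1}$ cuts in its first phase, while stage 1 still holds its initial decision, of cost 0.*

(ii) *If no cuts are deleted, the first phase ends with an optimal policy after fewer than $4T$ cuts.*

*Proof.* Apply section 4 to Example 1, so that $d=4$. Each level $j\ge1$ has 18 variables and 14 tests. The head and level 0 together have 21 variables and 22 tests, and there are 32 classes. This gives $T$, and $m\le8+36+33+3=80$. The data come from a finite set of rationals independent of $k$, and scaling the equations makes them integer.

Every feasible policy satisfies $\sigma\ge1$, hence $\beta=0$, $\alpha=0$ and $z\ge1$. Conversely, take $z=\sigma=1$, let the rest of the head vanish, and let all levels be blank. All tests hold, so the optimal value is 1.

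After the first three moves, level $k$ is ready with $\theta=0$. By Lemma 6, regular moves lead from $\theta_j$ to $\theta_{j+1}$ for $j=0,\dots,2^{n-1}$, and none of them reaches $z$. Lemma 3 yields (i).

Without deletion the first three moves generate the same cuts, but $\sigma\ge1$ is retained. So $\sigma=\beta=1$ after the third move. All stored cuts are satisfied, and the first violated class is $\mathsf H_1$. The cut $\sigma+\beta\le1$ turns successively into $\beta\le0$, $\alpha\le0$ and $z\ge1$, crossing exactly one lower limit each time. The following forward visits produce the optimal policy described above. There were four backward sweeps, each with fewer than $T$ cuts. The proof is complete.

Together with Lemma 2, this shows that for each fixed $m\ge80$ the worst-case length of the first phase is $2^{2^{\Theta(T)}}$.

Following [1], we define the *path problem* of the method. Its input is a chain problem with rational data, a stage $t$ and a rational vector $\hat x$. The question is whether, in some run, stage $t$ produces $\hat x$ during the first phase.

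**Theorem 2** *Assume (A1)-(A4). The path problem is EXPSPACE-complete under polynomial-time reductions. It remains so for feasible problems with $m$ bounded by an absolute constant on which all runs give the same answer.*

*Proof.* Normalize each cut so that the violated inequality has multiplier 1. The cut is computed from the data and from the cuts of the sending stage by solving a linear system of polynomial size. By Cramer's rule, encoding lengths grow by at most a polynomial factor per stage. The same holds for decisions in the forward direction. A run can thus be followed in exponential space, guessing the active sets. Since nondeterministic space $S$ is contained in deterministic space $O(S^2)$ [15], the problem is in EXPSPACE.

For hardness we first note that the maps $F$ of section 4 can execute programs. Consider a program with finitely many states and rational registers. In each state it evaluates an affine function of the registers. Depending on the sign, it applies an affine map to them and changes state. Unconditional instructions test the constant 1, and the final state changes nothing.

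Let $p$ have one block for each state. The block of the current state holds the registers and the number 1, and all other blocks vanish. The instructions for the two signs then form two matrices $L_\pm$, the tested functions form $\lambda$, and the output register gives $\psi$.

A register can hold a stack of bits $w_1w_2\dots$ as $\sum_i(2w_i+1)4^{-i}$ [16]. Pushing and popping are affine. Emptiness and the top bit are found by comparisons with $1/8$ and $5/8$, which never tie. With such stacks a program simulates any Turing machine with polynomial overhead.

Fix a deterministic machine that decides an EXPSPACE-complete language. On input $W$, code its configurations by integers in $[0,2^l)$, where $l=2^{\operatorname{poly}(|W|)}$, giving the initial one the code 0. Let $C_0,\dots,C_J$ be its computation, so that $J<2^l$. Put $N=2l+1$ and

$$\theta_j=(2^lj+C_j)\,2^{-N},\qquad j=0,\dots,J. \tag{5.1}$$

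Then $0=\theta_0<\dots<\theta_J<1/2$. Let $\theta_{J+1}=1/2$ if the machine accepts, and $\theta_{J+1}=3/4$ otherwise. The following fixed program starts with $W$ on a stack and $\theta=\theta_j$ in a register.

*Step 1.* Compute $N$ and set $\rho=\theta+2^{-N-1}$. Repeat $N$ times: compare $\rho$ with $1/2$, push the resulting binary digit on a stack, double $\rho$ and subtract the digit.

*Step 2.* Using only stacks, compute the digits of $\theta_{j+1}$ and an integer $i\geq 0$ with $1\le2^i(\theta_{j+1}-\theta_j)\le2$.

*Step 3.* Starting from zero, build $\theta_{j+1}$ in the output register by adding digits and halving. Subtract $\theta$ and double $i$ times.

No comparison ties. The running time is polynomial in $l$, hence at most $2^k$ with $k$ polynomial in $|W|$. With the sequence of signs held fixed, the stacks do not depend on $\theta$. So (4.1) is

$$\varphi(\theta)=2^i(\theta_{j+1}-\theta).$$

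Thus $\theta_j$ is admissible and $\theta_j^+=\theta_{j+1}$. Only $k$ and the bounded vector $p_0$ depend on $W$. The chain problem therefore has bounded $m$ and can be written down in polynomial time. It is feasible as in Theorem 1.

Take $t=5$, the stage of $\theta$, and let $\hat x$ be its decision with $(z,\alpha,\beta,\sigma,\theta)=(0,1,1,0,1/2)$. By Lemmas 3 and 6, in every run $\theta$ first takes the values $\theta_0,\dots,\theta_{J+1}$. So $\hat x$ appears if the machine accepts.

If the machine rejects, $\theta$ jumps over $1/2$, and $\hat x$ cannot appear later. Indeed, between two decisions of stage 5 the earliest stage visited has an unchanged input and receives a violated cut. Its optimal value increases, and so does its variable. Hence the vectors $(z,\alpha,\beta,\sigma,\theta)$ increase lexicographically throughout the first phase. The proof is complete.

By the space hierarchy theorem, no algorithm solves the path problem in polynomial space.

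## 6 Binding cuts

In Lemma 3, each intermediate form of $g$ is deleted at a point where it is binding but has a zero multiplier. The bound derived from it survives at an earlier stage. To see that this is essential, replace (A3) by the following rule.

**(A3′)** After a solvable subproblem, exactly those feasibility cuts are deleted that hold with strict inequality. Nothing is deleted after an inconsistent one.

Lemma 1 remains valid. Call the inequalities that enter a cut with positive multipliers its *parents*.

**Lemma 7** *Under (A3′), at most $m$ cuts survive a solvable visit. At all times in the first phase, the parents of every cut in $K_t$ are sign constraints of stage $t+1$ or members of $K_{t+1}$.*

*Proof.* List the surviving cuts in order of arrival. Each was violated by a decision at which all earlier ones were binding, and all are binding now. Their normals are therefore linearly independent.

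For the second assertion, consider a solvable visit to stage $t+1$. The last visit to stage $t$ was solvable, so every cut in $K_t$ is binding at $x_t$. Its value at $x_t$ is a positive combination of the values of its parents at $x_{t+1}$. The parents are satisfied, so they are all binding, and none is deleted.

**Theorem 3** *Assume (A1), (A2), (A3′) and (A4). In the first phase on any chain problem, $|K_t|\le m+1$ for all $t$, and at most $2^{4m^2T}$ cuts are generated.*

*Proof.* The bound on $|K_t|$ follows from Lemma 7. After a solvable visit to stage $t<T$, let $X(K_t)$ be the set of vectors $(x_1,\dots,x_t)$ that satisfy the constraints of stages $1,\dots,t$ and the cuts in $K_t$. By Lemma 7 these vectors also satisfy $K_1,\dots,K_{t-1}$. Each $\eta_j$ is strictly convex, so the current decisions form the unique lexicographic minimizer of $(\eta_1,\dots,\eta_t)$ over $X(K_t)$.

At the next solvable visit to stage $t$ the decisions form a different point of this set. The lexicographic value thus increases strictly, and the surviving committee never repeats.

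Let $V_t$ be the number of solvable visits to stage $t$. The solvable visits to stage $t+1$ divide the phase into $V_{t+1}+1$ intervals. Within one interval, $K_{t+1}$ is the same at all visits to stage $t$. Together with the sign constraints it offers at most $2m+1$ possible parents.

By (A2), a set of parents determines its cut up to a positive factor. Hence $K_t$ consists of at most $m$ cuts from a pool of fewer than $2^{2m+1}$, and

$$V_t\le\Gamma\,(V_{t+1}+1),\qquad \Gamma=2^{m(2m+1)} .$$

Since $V_T\le1$, we get $V_t\le(2\Gamma)^{T-t}$. A stage receives at most one cut for each of its solvable visits. The total is therefore at most $(2\Gamma)^T\le2^{4m^2T}$. The proof is complete.

## 7 Conclusions

On chain problems of sufficiently large fixed dimension, two deletion rules with the same bound on the committee behave very differently in the first phase.

- Keeping only an independent active set allows $2^{2^{\Theta(T)}}$ cuts, far more than the problem has bases. The trial points can then encode any computation in exponential space.
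- Keeping all binding cuts allows only $2^{O(T)}$, because no cut outlives its derivation.

Our lower bounds rely on exact arithmetic and on feasibility cuts, and do not cover problems with relatively complete recourse. We also leave open whether Theorem 3 extends to general costs or to several scenarios, where more than one stage can hold new information at a time.
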